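# Convergence Limits of Sequential Federated Learning on Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential federated learning (SFL), one model is passed from client to client. Li and Lyu (2023) bounded the heterogeneity error of SFL with $M$ clients by $1/M$ times the corresponding bound for parallel FL (PFL). Their analysis lets any client pass the model to any other. In this paper, the model travels over an arbitrary network, clients may relay it, and every hop is charged. We show that the factor $1/M$ becomes $\chi^2/M$, where $\chi$ is the value of a linear program over the cuts of the network. Our lower bounds cover strongly convex, general convex and non-convex objectives. They hold for every route, every number of local steps and all learning rates up to $2/L$, even when these are chosen with full knowledge of the data. Data-independent training orders match the bounds within $O(\log^2M)$ on every network, and within absolute constants on all trees, rings and square grids. On a ring, no schedule retains any of the factor $1/M$. On a square grid, a suitable order retains all of it.

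## 1 Introduction

SFL trains a model by letting clients update it one after another. It needs no aggregation server, which makes it a natural method for peer-to-peer systems. Li and Lyu (2023) showed that it also has a strong guarantee on heterogeneous data. For strongly convex objectives and $R$ training rounds, the heterogeneity term in their bound is $L\zeta_*^2/(\mu^2MR^2)$ for SFL and $L\zeta_*^2/(\mu^2R^2)$ for PFL.

The factor $1/M$ comes from visiting the clients in a uniformly random order, which is expensive on a sparse network. One such round takes about $M^{3/2}$ hops on a square grid and $M^2$ hops on a ring. One round of PFL takes $2(M-1)$ transmissions on every connected network, by broadcasting and summing along a spanning tree. This paper asks how far the guarantee of SFL can be improved, or even preserved, when the route and learning rates are free but the number of hops is fixed.

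**Setup.** The clients are the vertices of a connected undirected graph $G$, with vertex set $V$, $|V|=M\ge2$, and hop distance $\operatorname{dist}$. Client $v$ holds $F_v:\mathbb R^d\to\mathbb R$. The global objective is $F=\frac1M\sum_vF_v$.

**Update rule of routed SFL.** A *run* is a finite sequence of clients $v_t$ and learning rates $\eta_t\ge0$. It generates
$$x_{t+1}=x_t-\eta_t\,g_{v_t}(x_t),$$
where $g_v$ is a stochastic gradient of $F_v$. Its *cost* is $\sum_t\operatorname{dist}(v_t,v_{t+1})$. Local steps are therefore free, and a client may forward the model without training it. A run need not be divided into rounds or visit the clients equally often.

**Update rule with rounds (Algorithm 1).** Our upper bounds use only the following special case. It is the algorithm of Li and Lyu with a different distribution of the training order.

> **Algorithm 1: SFL with order distribution $\mathcal P$.** For $r=0,\dots,R-1$:
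> 1. Draw a permutation $\pi\sim\mathcal P$, independently of the past.
> 2. For $m=1,\dots,M$, send the model to $\pi_m$ along a shortest path. There, take $K$ SGD steps with learning rate $\tilde\eta_r/(MK)$.
> 3. Call the resulting model $x^{(r+1)}$.

## 2 Contributions

**Brief literature review.** The closest work is the journal paper of Li and Lyu (2025). It proves lower bounds for SFL with uniformly random orders and a constant learning rate. These match the upper bounds in the convex cases when $\eta\le1/(101LMK)$ and $R$ is large. The non-convex case is left open.

With $K=1$ and exact gradients, SFL is Random Reshuffling (Mishchenko et al., 2020). Liu (2026) characterizes its convex rate for constant learning rates. For arbitrary permutations and a constant learning rate, Cha et al. (2023) prove the lower bound $\Omega(L\zeta^2/(\mu^2M^2R^2))$. Lu et al. (2022) design data-dependent orders by controlling prefix sums of gradients. None of these works charges for moving the model.

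Random-walk methods do account for the network (Johansson et al., 2010). For SGD along a Markov chain with mixing time $\tau_{\rm mix}$, Even (2023) obtains a strongly convex rate of order $\tau_{\rm mix}/T$ after $T$ hops. He also proves lower bounds for a given chain. We optimize over all routes, and the rate is of order $1/T^2$.

**Challenges.**

- *Arbitrary schedules (vs. Random Reshuffling).* An informed scheduler can cross a bottleneck many times, skip clients and mix tiny steps with large ones. The lower bound must hold for every trajectory of one fixed instance.
- *Short orders (vs. uniform shuffling).* An order of length $O(M)$ mostly moves between nearby clients, whose gradients may all point the same way. Its prefix sums must nevertheless be balanced at every scale of the network.

**Contributions.**

- We prove lower bounds for all runs on every network, in the strongly convex, general convex and non-convex cases (Section 3.2).
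- We construct orders that match these bounds within $O(\log^2M)$ in general, and within constants on trees, rings and square grids (Section 3.3).
- We compare PFL and SFL at equal communication. The advantage of SFL is only a constant exactly when the diameter is $\Omega(M)$ (Section 3.4).

## 3 Convergence theory

**Notations.** The symbols $O,\Omega,\lesssim,\gtrsim,\asymp$ hide absolute constants only. We write $\kappa=L/\mu$ and $z_+=\max\{z,0\}$. The initial point satisfies $\|x_0-x^*\|\le D$ in the convex cases and $F(x_0)-F^*\le A$ in the non-convex case.

### 3.1 Assumptions

We use the assumptions of Li and Lyu (2023), with their parameter $\beta$ set to zero. The infimum $F^*$ is finite. In the convex cases, every $F_v$ is $\mu$-strongly convex (with $\mu=0$ in the general convex case), and $F$ has a minimizer $x^*$.

**Assumption 1.** Every $F_v$ is $L$-smooth.

**Assumption 2.** Given the past and the current training order, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

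**Assumption 3a.** $\frac1M\sum_v\|\nabla F_v(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 3b.** $\frac1M\sum_v\|\nabla F_v(x^*)\|^2\le\zeta_*^2$.

Assumption 3a implies 3b with $\zeta_*=\zeta$, so lower bounds under 3a apply to both.

### 3.2 Lower bounds for SFL

A *cut* is a set $S\subset V$ with $1\le|S|\le M/2$. Its boundary $\partial S$ is the set of edges leaving it. A *packing* assigns weights $w_S\ge0$ to cuts so that $\sum_{S:\,e\in\partial S}w_S\le1$ for every edge $e$. Define
$$\chi=\chi(G)=\frac1M\max_{\text{packings}}\sum_Sw_S\sqrt{|S|},\qquad \bar\zeta=\frac{\chi\,\zeta}{\sqrt M}.$$
By linear programming duality, $M\chi$ is the least total traffic on the edges that gives every cut $S$ at least $\sqrt{|S|}$ crossings. We always have $1/4\le\chi^2\le M/2$.

**Theorem 1.** Fix $G$, positive $L,\mu,\zeta,D,A$, and $R\ge1$. In each case below there is an instance satisfying Assumptions 1, 2 (with $\sigma=0$) and 3a, with the following property. For every run of cost at most $MR$ with all $\eta_t\le2/L$, every point $\bar x$ in the convex hull of its iterates satisfies:

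- **Strongly convex** ($\kappa\ge4$):
$$F(\bar x)-F^*\gtrsim\min\left\{\mu D^2,\ \frac{L\chi^2\zeta^2}{\mu^2M(R+\kappa)^2}\right\}.$$
 This holds even for learning rates up to $1/(2\mu)$.
- **General convex:**
$$F(\bar x)-F^*\gtrsim\min\left\{LD^2,\ \frac{\bar\zeta^2}{L},\ \left(\frac{L\chi^2\zeta^2D^4}{MR^2}\right)^{1/3}\right\}.$$
- **Non-convex:**
$$\|\nabla F(\bar x)\|^2\gtrsim\min\left\{LA,\ \bar\zeta^2,\ \left(\frac{L^2\chi^2\zeta^2A^2}{MR^2}\right)^{1/3}\right\}.$$

The instance is fixed before the run. The theorem therefore covers randomized and adaptive schedules, as well as averaging weights chosen in hindsight. Since $\chi\ge1/2$, none of these devices improves the heterogeneity terms in Corollary 1 of Li and Lyu (2023) for large $R$, on any network.

In the hard instance, each cut of an optimal packing receives its own coordinate, which the two sides push in opposite directions. These coordinates stay small only if the model crosses the cuts often. Unless they stay small, the objective blocks progress along one further coordinate.

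### 3.3 Upper bounds for SFL

A random permutation $\pi$ of $V$ is a *$\Lambda$-order* if $\sum_{m<M}\operatorname{dist}(\pi_m,\pi_{m+1})\le54M$ always, and
$$\frac1M\sum_{m=1}^M\mathbb E\Big\|\sum_{i\le m}a_{\pi_i}\Big\|^2\le\Lambda\sum_v\|a_v\|^2\quad\text{for all fixed vectors with }\sum_va_v=0.\tag{1}$$
With such an order, $R$ rounds of Algorithm 1 cost at most $55MR$ hops, including the moves between rounds.

**Theorem 2.** (a) For every spanning tree $\mathcal T$ of $G$, there is a $128\chi(\mathcal T)^2$-order. (b) Every network has an $O(\chi^2\log^2M)$-order. (c) Every square grid has an $O(1)$-order.

**Theorem 3.** Run Algorithm 1 with a $\Lambda$-order and any $K\ge1$, under Assumptions 1 and 2. There are effective learning rates $\tilde\eta_r\le1/(10L)$ for which the following hold. The output $\bar x$ is a weighted average of the $x^{(r)}$ in the convex cases, and a uniformly random one of $x^{(0)},\dots,x^{(R-1)}$ otherwise.

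- **Strongly convex** (Assumption 3b, $R\ge2\kappa$):
$$\mathbb EF(\bar x)-F^*\lesssim\frac{\sigma^2}{\mu MKR}+\frac{L\Lambda\zeta_*^2}{\mu^2MR^2}+\mu D^2e^{-R/(40\kappa)}.$$
- **General convex** (Assumption 3b):
$$\mathbb EF(\bar x)-F^*\lesssim\frac{\sigma D}{\sqrt{MKR}}+\left(\frac{L\Lambda\zeta_*^2D^4}{MR^2}\right)^{1/3}+\frac{LD^2}R.$$
- **Non-convex** (Assumption 3a):
$$\mathbb E\|\nabla F(\bar x)\|^2\lesssim\sqrt{\frac{L\sigma^2A}{MKR}}+\left(\frac{L^2\Lambda\zeta^2A^2}{MR^2}\right)^{1/3}+\frac{LA}R.$$

Applying Theorem 3 with $\lfloor R/55\rfloor$ rounds and comparing it with Theorem 1 gives the main conclusion.

**Corollary 1.** Let $\sigma=0$, and let $\kappa\ge4$ in the strongly convex case. For sufficiently large $R$, the optimal worst-case errors of routed SFL with $MR$ hops and learning rates at most $2/L$ are
$$\frac{L\chi^2\zeta^2}{\mu^2MR^2},\qquad\left(\frac{L\chi^2\zeta^2D^4}{MR^2}\right)^{1/3},\qquad\left(\frac{L^2\chi^2\zeta^2A^2}{MR^2}\right)^{1/3}$$
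in the three cases. The first is tight within $O(\log^2M)$, and the others within $O(\log^{2/3}M)$. All three are tight within absolute constants on every tree and every network in Table 1.

The required $R$ is moderate. Provided that the displayed errors are below $\mu D^2$, $LD^2$ and $LA$, it suffices to have $R\gtrsim\kappa$ up to a logarithm, $R\gtrsim1+LD/\bar\zeta$, and $R\gtrsim1+LA/\bar\zeta^2$, respectively.

### 3.4 PFL vs. SFL on networks

The PFL bound of Li and Lyu (2023, Theorem 2) has the heterogeneity term $L\zeta_*^2/(\mu^2R^2)$, and PFL needs $O(MR)$ transmissions on any network. At equal communication, the advantage of SFL over this guarantee is thus $M/\chi^2$, up to the gap in Corollary 1.

**Table 1.** Optimal strongly convex error of SFL with $MR$ hops, divided by $L\zeta^2/(\mu^2R^2)$. Each entry is both an upper and a lower bound, up to absolute constants.

| Network | $\chi^2$ | Error ratio |
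|---|---|---|
| Complete graph, star, two cliques joined by an edge | $1$ | $1/M$ |
| Complete binary tree | $1$ | $1/M$ |
| Square grid | $1$ | $1/M$ |
| Two or more paths of length $\ell$ joined at a center | $\ell$ | $\ell/M$ |
| Path, ring | $M$ | $1$ |

Lemma 1(d) gives $\chi^2\gtrsim\operatorname{diam}(G)^3/M^2$, and a spanning tree with $\chi(\mathcal T)^2\le\operatorname{diam}(G)$. Hence, along any sequence of networks, the error ratio tends to zero if and only if $\operatorname{diam}(G)=o(M)$.

## 4 Examples

We now verify Table 1.

**Trees.** Lemma 1(b) gives $\chi=\frac1M\sum_e\sqrt{n_e}$, where $n_e$ is the size of the smaller side of the edge $e$. For a complete binary tree this is $O(\sum_j2^{-j/2})=O(1)$. For paths of length $\ell$ joined at a center it is $\asymp\frac1\ell\sum_{j\le\ell}\sqrt j\asymp\sqrt\ell$.

**Bottlenecks.** The networks in the first row have diameter at most $3$, so they have $O(1)$-orders. A star and a path are both disconnected by deleting one central vertex, yet their errors differ by a factor of order $M$. Narrow cuts are harmless unless many of them lie in series.

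**Rings.** Weight $1/2$ on each arc of $\lfloor M/2\rfloor$ clients is a packing, so $\chi^2\asymp M$. A spanning path gives a matching order.

**Grids.** The order in Theorem 2(c) sweeps the grid along parallel lines of a random slope, and visits these lines in a scrambled order. Consecutive clients are $O(1)$ hops apart on average. Nevertheless, (1) holds with a constant $\Lambda$, as it does for a uniformly random permutation.

**Limitation.** Theorem 1 concerns methods that update a single model by local gradient steps, and its instances are high-dimensional. It does not cover model averaging, server-side extrapolation or stored gradients. Methods with such extra state, such as MC-SAG (Even, 2023), can remove the heterogeneity term.

## 5 Conclusion

We have determined how the heterogeneity error of SFL depends on the network when the route, local steps and learning rates are all optimized. The factor $1/M$ of Li and Lyu cannot be improved on any network, and in general it must be replaced by $\chi^2/M$.

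Open questions include (i) whether the logarithmic gap can be removed for every network, (ii) the optimal error when $R\ll\kappa$, and (iii) the benefit of data-dependent routes in low dimension.

# Appendix

## A Preliminaries

Every tree has a *centroid*: a root for which each subtree below an edge has at most $M/2$ vertices.

We use the following result of Fakcharoenphol et al. (2004), with the extra tree vertices removed by Gupta (2001). For every metric on $M$ points, there is a random edge-weighted tree $H$ on the same points such that, for all pairs, $\operatorname{dist}_H\ge\operatorname{dist}$ and $\mathbb E\operatorname{dist}_H\le\alpha\operatorname{dist}$, where $\alpha=O(\log M)$. Its use with concave costs in part (c) below follows Awerbuch and Azar (1997).

**Lemma 1.**

(a) Every packing has $\sum_Sw_S\le M$. Moreover, $1/2\le\chi\le\sqrt{M/2}$.

(b) A tree has $\chi=\frac1M\sum_e\sqrt{n_e}$.

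(c) Some spanning tree has $\chi(\mathcal T)\le\alpha\chi(G)$.

(d) Some spanning tree has $\chi(\mathcal T)^2\le\operatorname{diam}(G)$. Moreover, $\chi(G)\gtrsim\operatorname{diam}(G)^{3/2}/M$.

*Proof.* (a) Each boundary contains an edge of a fixed spanning tree. Summing the constraints over these edges gives the first claim, and hence the upper bound on $\chi$. Weight $1/2$ on every singleton gives the lower bound.

(b) Weight $1$ on the smaller side of each edge is a packing. Conversely, root the tree at a centroid. For any cut $S$, the side without the root has at least $|S|$ vertices and is covered by the subtrees below $\partial S$. Thus $\sqrt{|S|}\le\sum_{e\in\partial S}\sqrt{n_e}$. Multiply by $w_S$ and sum over $S$.

(c) Let the edge $e$ of $H$ have length $\ell_e$ and smaller side $S_e$. The weights $w_S=\alpha^{-1}\mathbb E\sum_{e:S_e=S}\ell_e$ form a packing of $G$, because their load on an edge $uv$ is $\mathbb E\operatorname{dist}_H(u,v)/\alpha\le1$. Hence some $H$ has $\sum_e\ell_e\sqrt{|S_e|}\le\alpha M\chi$.

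Send one unit of flow from every vertex to a centroid of this $H$. Replace each edge of $H$ by a shortest path in $G$. By subadditivity of the square root, the resulting arc flows $z$ satisfy $\sum\sqrt z\le\alpha M\chi$.

This cost is concave and nondecreasing, so it is minimized at a vertex of the flow polyhedron. Such a flow is supported on a forest. The forest is a spanning tree, because every vertex sends flow to the centroid. Each of its edges carries at least $n_e$ units, so (b) applies.

(d) A breadth-first tree has $\sum_en_e\le M\operatorname{diam}(G)$, and Cauchy–Schwarz gives the first claim. For the second, take the balls of radii $r=0,\dots,\operatorname{diam}(G)-1$ around an endpoint of a diameter. Their boundaries are disjoint. Each ball and its complement have at least $\min\{r+1,\operatorname{diam}(G)-r\}$ vertices. Give weight $1$ to each smaller side. ∎

## B Proofs of Theorem 1

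### B.1 Bounding the client drift from below

A *window* is a set of consecutive steps. Its cost is the sum of the distances between its consecutive clients. The next lemma shows that keeping the drift small requires many hops.

**Lemma 2.** There are vectors $b_v$ with $\sum_vb_v=0$ and $\frac1M\sum_v\|b_v\|^2\le\zeta^2$ such that the following holds. Suppose that
$$y_{t+1}=y_t+\eta_t(b_{v_t}-f_t)$$
on a window of cost at most $MR'$, with arbitrary $\eta_t\ge0$ and arbitrary vectors $f_t$. For $\rho>0$, define the following sums over the window:
$$\tau=\sum\eta_t,\qquad\tau_{\rm out}=\sum\eta_t\mathbf 1\{\|y_t\|>\rho\},\qquad J=\sum\eta_t\|f_t\|.$$
Then
$$\tau\le\max_t\eta_t+5\tau_{\rm out}+\frac{120}{\bar\zeta}\big(\rho(R'+1)+J\big).\tag{2}$$

*Proof.* Take an optimal packing. Discard the cuts with $w_S=0$ or $\sqrt{|S|}<\chi/2$. By Lemma 1(a), the remaining value $\Psi=\sum_Sw_S\sqrt{|S|}$ lies in $[M\chi/2,M\chi]$. Put $q_S=w_S\sqrt{|S|}/\Psi$ and $p_S=|S|/M$, so that $\sum_Sq_S=1$.

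Give $b_v$ one coordinate for each remaining cut:
$$b_v(S)=\frac\zeta2\sqrt{q_S/p_S}\,\big(\mathbf 1\{v\in S\}-p_S\big).$$
Add a coordinate $b_v(0)$, equal to $-\zeta/4$ on $\lceil M/2\rceil$ clients and to $\frac\zeta4\lceil M/2\rceil/\lfloor M/2\rfloor$ on the others. Then $\zeta/4\le|b_v(0)|\le\zeta/2$. The vectors sum to zero, and their mean squared norm is at most $\zeta^2/2$.

Call a step with $\|y_t\|\le\rho$ *short* if $\eta_t\le16\rho/\zeta$, and *long* otherwise. Accordingly, $\tau=\tau_{\rm out}+\tau_{\rm short}+\tau_{\rm long}$.

*Short steps.* Let $\epsilon_S(v)=1$ for $v\in S$ and $\epsilon_S(v)=-1$ otherwise. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and define
$$U(v,y)=\sum_Sw_S\operatorname{clip}\left(\frac{\epsilon_S(v)\,y(S)}{10\rho\sqrt{q_S}}\right).$$
This potential has three properties.

First, $|U|\le M$. By the packing constraint, one hop changes $U$ by at most $2$.

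Second, $U$ is $(M/\rho)$-Lipschitz in $y$, since
$$\sum_S\frac{w_S^2}{100\rho^2q_S}=\frac{\Psi}{100\rho^2}\sum_S\frac{w_S}{\sqrt{|S|}}\le\frac{M\chi}{100\rho^2}\cdot\frac{2M}\chi.$$

Third, $\epsilon_S(v)b_v(S)\ge\frac\zeta2\sqrt{q_Sp_S}$, so replacing $y$ by $y+\eta b_v$ decreases no term of $U$. On a short step we can quantify the gain. The cuts with $|y(S)|>2\rho\sqrt{q_S}$ have total $q$-weight at most $1/4$. Also, $\eta\frac\zeta2\sqrt{q_Sp_S}\le8\rho\sqrt{q_S}$, so for every other cut an increase of this size is not clipped. The term of such a cut gains at least
$$\frac{w_S\eta\zeta\sqrt{p_S}}{20\rho}=\frac{\eta\zeta\Psi q_S}{20\rho\sqrt M}\ge\frac{\eta M\bar\zeta\,q_S}{40\rho}.$$
The total gain is therefore at least $\eta M\bar\zeta/(60\rho)$.

Telescoping $U$ over the window gives
$$\frac{M\bar\zeta}{60\rho}\,\tau_{\rm short}\le2M+2MR'+\frac{MJ}\rho.\tag{3}$$

*Long steps.* Put $\varphi_t=(|y_t(0)|-\rho)_+$. Every step satisfies $\varphi_{t+1}-\varphi_t\ge-\eta_t(\zeta/2+\|f_t\|)$. If $\|y_t\|\le\rho$, then $\varphi_t=0$ and $\varphi$ does not decrease. On a long step,
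$$\varphi_{t+1}-\varphi_t\ge\eta_t\zeta/4-2\rho-\eta_t\|f_t\|\ge\eta_t\zeta/8-\eta_t\|f_t\|.$$
Let $t^*$ be the last step of the window with $\|y_t\|\le\rho$. (If there is none, (2) is trivial.) Sum over the steps before $t^*$ and use $\varphi_{t^*}=0$. This gives
$$\tau_{\rm long}\le\max_t\eta_t+4\tau_{\rm out}+8J/\zeta.$$
Together with (3) and $\bar\zeta\le\zeta$, this proves (2). ∎

All instances below use one scalar coordinate together with $y$, and set $F_v=F-\langle b_v,y\rangle$. Assumption 3a then holds, and Lemma 2 applies with $f_t=\nabla_yF(x_t)$.

### B.2 Strongly convex case

One-sided curvature has been used before to turn fluctuations into bias (Rajput et al., 2020; Woodworth et al., 2020). We use a cone, so that drift in any direction obstructs the same coordinate.

Write $x=(u,y)$. Let $d_{\mathcal C}$ be the Euclidean distance to the cone $\mathcal C=\{\sqrt\kappa\|y\|\le u\}$, and set
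$$F(x)=\frac\mu2\|x\|^2+\frac{L+\mu}4d_{\mathcal C}(x)^2,\qquad x_0=(D,0).$$
The function $\frac12d_{\mathcal C}^2$ is convex and $1$-smooth. Hence $F$ is $\mu$-strongly convex and, since $\kappa\ge4$, $L$-smooth. Its minimizer is $0$. For $u>0$,
$$F(x)=\frac\mu2\|x\|^2+\frac\mu4\big(\sqrt\kappa\|y\|-u\big)_+^2.$$
In this region $\|f_t\|\le L\|y_t\|$, and
$$u_{t+1}=(1-\eta_t\mu)u_t+\frac{\eta_t\mu}2\big(\sqrt\kappa\|y_t\|-u_t\big)_+.$$
Assume $\eta_t\mu\le1/2$, which covers $\eta_t\le2/L$. Then
$$u_{t+1}\ge4^{-\eta_t\mu}u_t\ge\frac{u_t}2,\qquad u_{t+1}-u_t\ge\frac{\eta_t\mu}2\big(\sqrt\kappa\|y_t\|-3u_t\big).\tag{4}$$
In particular, all $u_t$ are positive. Let $a=\min_tu_t$. Every $\bar x$ in the convex hull has $F(\bar x)\ge\mu a^2/2$, so we are done if $a\ge D/32$.

Otherwise, choose $t_1$ with $u_{t_1}=a$. Let $t_0-1$ be the last earlier index with $u_t>32a$. Then $u_{t_0}>16a$, and $u_t\le32a$ on the window $[t_0,t_1)$.

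The first part of (4) gives $\tau\ge2/\mu\ge4\max_t\eta_t$. Summing the second part and using $u_{t_1}<u_{t_0}$ gives
$$\sum\eta_t\|y_t\|\le Y\tau,\qquad\text{where }Y=96a/\sqrt\kappa.$$
Take $\rho=20Y$. Then $\tau_{\rm out}\le\tau/20$ and $J\le LY\tau$. Inequality (2) yields
$$\bar\zeta\le240\,Y\left(\frac{20(R+1)}\tau+L\right)\le2400\,Y\mu(R+\kappa).$$
Thus $a\gtrsim\sqrt\kappa\,\bar\zeta/(\mu(R+\kappa))$, which proves the claim. ∎

### B.3 General convex case

Let $\varepsilon$ be the minimum in the statement. Apply Section B.2 with $\mu=\varepsilon/(4D^2)\le L/4$. Then $\mu D^2=\varepsilon/4$, and
$$\frac{L\bar\zeta^2}{(\mu R+L)^2}\ge\frac14\min\left\{\frac{16L\bar\zeta^2D^4}{\varepsilon^2R^2},\ \frac{\bar\zeta^2}L\right\}\ge\frac\varepsilon4.\qquad∎$$

### B.4 Non-convex case

Define $\rho$ and $n$ by
$$L\rho=\frac1{500}\min\left\{\sqrt{LA},\ \bar\zeta,\ (LA\bar\zeta/R)^{1/3}\right\},\qquad n=\left\lfloor\frac A{L\rho^2}\right\rfloor\ge\frac A{2L\rho^2}.$$
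Let $\psi(z)=\|z\|^2/(1+\|z\|^2)$, and put
$$\phi(u,z)=\int_u^\infty\min\{1,(7n+3-s)_+\}\,ds+80(1+\sin u)\psi(z)+\sqrt{1+\|z\|^2}-1.$$
We have $\phi\ge0$ and $\phi(0,0)\le10n$. There is an absolute constant $\ell\ge10$, independent of $n$ and the dimension, such that $\phi$ is $\ell$-smooth and $\|\nabla\phi\|\le\ell/2$.

Set $F(x)=(L\rho^2/\ell)\,\phi(x/\rho)$ and $x_0=0$. Then $F$ is $L$-smooth and $F(x_0)-F^*\le A$.

*The gradient is large when $u\le7n+2$.* In this half-space, $\partial_u\phi=-1+80\psi\cos u$. If $\psi\le1/160$, then $|\partial_u\phi|\ge1/2$. Otherwise $\|\nabla_z\phi\|^2\ge\psi>1/160$, because both terms of $\nabla_z\phi$ are nonnegative multiples of $z$. Hence $\|\nabla F\|^2\ge(L\rho)^2/(160\ell^2)$ there. It suffices to show that no iterate $x_t=(\rho u_t,y_t)$ leaves this half-space.

*The run cannot leave it.* Suppose that it does. Each step changes $u$ by at most $(\eta_tL/\ell)(\ell/2)\le1$. For $k=1,\dots,n$, let $t_1$ be the first index with $u_t>2\pi k+1$. Let $t_0-1$ be the last earlier index with $u_t<2\pi k-1$.

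On the window $[t_0,t_1)$ we have $|u_t-2\pi k|\le1$, so $\cos u_t\ge1/2$. These $n$ windows are disjoint, so one of them has cost at most $MR/n$. On that window,
$$1\le u_{t_1}-u_{t_0}\le\frac L\ell\sum\eta_t\big(1-40\,\psi(y_t/\rho)\big).$$
It follows that $\tau\ge10/L\ge4\max_t\eta_t$ and $\sum\eta_t\psi(y_t/\rho)\le\tau/40$. Since $\|y_t\|>\rho$ implies $\psi(y_t/\rho)>1/2$, we get $\tau_{\rm out}\le\tau/20$. Also $J\le L\rho\tau/2$. Inequality (2) gives
$$\bar\zeta\le240L\rho\left(1+\frac R{10n}\right)\le240\left(L\rho+\frac{(L\rho)^3R}{LA}\right)<\bar\zeta,$$
a contradiction. ∎

## C Proofs of Theorem 2

### C.1 An order on a line

We define a random order of $4^h$ consecutive integers recursively. The case $h=0$ is trivial. For $h\ge1$:

1. Split the integers into four consecutive quarters, and order each quarter independently by the same procedure.
2. Cut each of the four lists into $2^{h-1}$ chunks of length $2^{h-1}$.
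3. Independently draw a uniform permutation of the quarters. Output their first chunks in this order, then their second chunks, and so on.

The nested randomization and its variance decomposition follow Owen (1997). The chunk length is chosen to make crossings rare.

**Lemma 3.** This order $\pi$ has the following properties.

(a) Every entry $\pi_i$ is uniformly distributed.

(b) For all vectors $a_v$ with mean $\bar a$, and all $m$,
$$\mathbb E\Big\|\sum_{i\le m}(a_{\pi_i}-\bar a)\Big\|^2\le\sum_v\|a_v-\bar a\|^2.$$

(c) For every interval $I$, the expected number of consecutive pairs with exactly one member in $I$ is at most $23\sqrt{|I|}$.

*Proof.* (a) Each position takes an entry of a fixed rank from a uniformly random quarter. The claim follows by induction.

(b) Condition on the permutation of the quarters. Let quarter $q$ have mean $\bar a_q$ and contribute $m_q$ entries to the prefix. Let $X_q$ be the sum of these entries after centering at $\bar a_q$. The centered prefix sum equals
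$$\sum_qX_q+\sum_qm_q(\bar a_q-\bar a).$$
The $X_q$ are independent and have mean zero by (a). By induction, their total second moment is at most $\sum_q\sum_{v\in q}\|a_v-\bar a_q\|^2$.

The second sum is now deterministic, and is unchanged if a common number is subtracted from all $m_q$. The $m_q$ lie in an interval of length $2^{h-1}$. Subtracting its midpoint and applying Cauchy–Schwarz bounds the squared norm by $4^{h-1}\sum_q\|\bar a_q-\bar a\|^2$. The two bounds add up to $\sum_v\|a_v-\bar a\|^2$.

(c) Charge each such pair to the smallest interval $Q$ of the recursion that contains both members, and let $|Q|=4^j$. The pair is consecutive in the list of $Q$, and lies at one of its fewer than $2^{j+1}$ chunk boundaries. The interval $Q$ meets both $I$ and its complement, which holds for at most two intervals of each size.

By (a), a given chunk boundary involves a member of $I$ with probability at most $\min\{1,2|I|4^{-j}\}$. The expectation is therefore at most
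$$4\sum_j\min\{2^j,\,2|I|2^{-j}\}\le16\sqrt{2|I|}\le23\sqrt{|I|}.\qquad∎$$

### C.2 Trees and general networks

Root $\mathcal T$ at a centroid and number the clients in depth-first preorder. The subtree below an edge $e$ is then an interval $I_e$ of size $n_e$.

Let $B=\lceil\chi(\mathcal T)^2\rceil$. By Lemma 1(a), $B\le M$ and $B\le4\chi(\mathcal T)^2$. Append dummy clients, located at the root and with $a_v=0$, until the total is $B4^h<4M$ for some $h$. Split the list into $4^h$ consecutive blocks of size $B$. Order the blocks by Lemma 3, traverse each block in increasing order, and delete the dummies.

*Length.* The edge $e$ is used once for each consecutive pair with exactly one member in $I_e$. The blocks contained in $I_e$ form an interval of at most $n_e/B$ blocks. At most two further blocks meet $I_e$, and each adds at most two crossings. Deleting dummies does not increase the length. The expected length is thus at most
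$$\sum_e\big(23\sqrt{n_e/B}+4\big)\le27M.$$

*Prefix sums.* A padded prefix consists of whole blocks and one partial block. By Lemma 3(b) and Cauchy–Schwarz, each of these two parts has second moment at most $B\sum_v\|a_v\|^2$. The prefix therefore has second moment at most $4B\sum_v\|a_v\|^2$. The $M$ true prefix sums occur at distinct positions among the fewer than $4M$ padded ones. Hence (1) holds with $16B$.

Finally, condition on the length being at most $54M$. This event has probability at least $1/2$, so (1) holds with $32B\le128\chi(\mathcal T)^2$. This proves part (a). Part (b) follows from Lemma 1(c). ∎

### C.3 Square grids

The construction is motivated by the uniformity of straight-line motion in a random direction (Beck, 2010).

We may assume that the side $n$ is a power of two. Otherwise, enlarge the grid with dummy clients and place each dummy at the nearest true client. This increases no distance and multiplies the number of clients by less than four. As in Section C.2, it multiplies $\Lambda$ by at most four.

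Index the columns by $i\in\{0,\dots,n-1\}$ and the rows by $\mathbb Z_n$. Draw $\theta,\nu$ uniformly from $[0,1)$ and $s$ uniformly from $\mathbb Z_n$, all independently. The lines
$$\Gamma_k=\{(i,\ k+s+\lfloor\theta i+\nu\rfloor):0\le i<n\},\qquad0\le k<n,$$
partition the grid. Traverse each line from left to right. Order the lines recursively: order the two halves of the index interval independently, then alternate between them, starting with a uniformly random half.

A line wraps around at most once, so it costs at most $3n$ hops. Moving to the next line costs at most $2n$. The total is at most $5n^2\le20M$.

It suffices to prove (1) for scalar $a_v$. A partial line $\Gamma_k$ has squared sum at most $n\sum_{v\in\Gamma_k}a_v^2$. Averaged over the $n^2$ positions, this contributes at most $\sum_va_v^2$.

It remains to bound the prefixes of the line sums $Y_k=\sum_{v\in\Gamma_k}a_v$. We repeat the induction of Lemma 3(b), with two halves whose counts differ by at most one. Given the lines, it bounds the second moment of every such prefix by
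$$\frac14\sum_Q\big|\bar Y_{Q^-}-\bar Y_{Q^+}\big|^2.\tag{5}$$
Here $Q$ ranges over the dyadic intervals of length at least two, and $\bar Y_{Q^\pm}$ are the means over the halves of $Q$.

Write $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$. Expand $a_{(i,j)}=\sum_\omega\hat a_i(\omega)\mathrm e(\omega j)$ over $\omega\in\frac1n\mathbb Z\cap(-\frac12,\frac12]$. Then
$$Y_k=\sum_\omega\mathrm e(\omega(k+s))Z_\omega,\qquad Z_\omega=\sum_i\hat a_i(\omega)\,\mathrm e(\omega\lfloor\theta i+\nu\rfloor).$$

*Averaging over the shift.* Suppose that $Q$ has halves of length $\ell$. The difference of means removes the frequency $0$. It multiplies each other frequency by a number of modulus
$$\frac{|1-\mathrm e(\omega\ell)|^2}{\ell\,|1-\mathrm e(\omega)|}\le\min\left\{2\pi|\omega|\ell,\ \frac1{|\omega|\ell}\right\}.$$
Averaging over $s$ removes the cross terms between frequencies. There are $n/(2\ell)$ such intervals. Summing the geometric series over $\ell=1,2,4,\dots$, the expectation of (5) is
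$$O\Big(n\sum_{\omega\ne0}|\omega|\,\mathbb E|Z_\omega|^2\Big).\tag{6}$$

*Averaging over the slope.* Fix $\omega\ne0$ and let $P(z)=\sum_i\hat a_i(\omega)\mathrm e(iz)$. The function $\mathrm e(\omega(\lfloor z\rfloor-z))$ is $1$-periodic with modulus one. Its Fourier coefficients $c_p$ therefore satisfy $\sum_{p\in\mathbb Z}|c_p|^2=1$. As a function of $\nu$ in $L^2[0,1]$,
$$Z_\omega=\mathrm e(\omega\nu)\sum_pc_p\,\mathrm e(p\nu)\,P((\omega+p)\theta).$$
Parseval's identity gives $\mathbb E_\nu|Z_\omega|^2=\sum_p|c_p|^2|P((\omega+p)\theta)|^2$. Since $P$ is $1$-periodic and $|\omega+p|\ge|\omega|$,
$$\mathbb E_\theta|P((\omega+p)\theta)|^2\le\frac{\lceil|\omega+p|\rceil}{|\omega+p|}\int_0^1|P|^2\le\frac2{|\omega|}\sum_i|\hat a_i(\omega)|^2.$$
The factors $|\omega|$ cancel in (6). What remains is $O\big(n\sum_{i,\omega}|\hat a_i(\omega)|^2\big)=O\big(\sum_va_v^2\big)$. ∎

## D Proofs of Theorem 3

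The argument follows Li and Lyu (2023), with (1) in place of their sampling lemma. We give the details because the entries of our orders need not be uniformly distributed.

Fix a round and condition on its initial point $x$. Let $n=MK$ and $\gamma=\tilde\eta_r\le1/(10L)$. Write $x_0=x,\dots,x_n=x^+$ for the iterates of the round, and let $\delta=F(x)-F^*$. Put $\hat\zeta^2=\Lambda\zeta_*^2/M$ in the convex cases and $\hat\zeta^2=\Lambda\zeta^2/M$ otherwise.

### D.1 Bounding the client drift

Let $E=\frac1n\sum_{t<n}\mathbb E\|x_t-x\|^2$. Set $a_v=\nabla F_v(x^*)$ in the convex cases and $a_v=\nabla F_v(x)-\nabla F(x)$ otherwise. Define $H=\frac1M\sum_v\|\nabla F_v(x)-a_v\|^2$. Then $H\le2L\delta$ in the convex cases, by smoothness and convexity, and $H=\|\nabla F(x)\|^2$ otherwise.

Split each stochastic gradient into four parts: the noise, $\nabla F_{v_t}(x_t)-\nabla F_{v_t}(x)$, $\nabla F_{v_t}(x)-a_{v_t}$, and $a_{v_t}$. The partial sums of the last part are $K$ times the linear interpolation of the prefix sums in (1). By convexity of the squared norm, their mean square over the round is at most $K^2\Lambda\sum_v\|a_v\|^2\le n^2\hat\zeta^2$.

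Orthogonality of the noise and Cauchy–Schwarz for the other two parts give $E\le4\gamma^2(\sigma^2/n+L^2E+H+\hat\zeta^2)$. Hence
$$E\le5\gamma^2(\sigma^2/n+H+\hat\zeta^2).\tag{7}$$
Every client takes exactly $K$ steps, so we also have
$$\mathbb E\|x^+-x\|^2\le3\gamma^2\big(\|\nabla F(x)\|^2+L^2E+\sigma^2/n\big).\tag{8}$$

### D.2 Finding the recursion

*Convex cases.* We use perturbed strong convexity (Karimireddy et al., 2020; Li and Lyu, 2023, Lemma 2):
$$\langle\nabla F_v(x_t),x-x^*\rangle\ge F_v(x)-F_v(x^*)+\frac\mu4\|x-x^*\|^2-L\|x_t-x\|^2.$$
Average this over the round, and use (8) with $\|\nabla F(x)\|^2\le2L\delta$. We get
$$\mathbb E\|x^+-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\|x-x^*\|^2-1.4\gamma\delta+2.3\gamma LE+\frac{3\gamma^2\sigma^2}n.$$
Substituting (7) yields
$$\mathbb E\|x^+-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\|x-x^*\|^2-\gamma\delta+\frac{5\gamma^2\sigma^2}n+12L\gamma^3\hat\zeta^2.\tag{9}$$

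*Non-convex case.* Young's inequality gives $\mathbb E\langle\nabla F(x),x^+-x\rangle\le-\frac\gamma2\|\nabla F(x)\|^2+\frac\gamma2L^2E$. Smoothness, (8) and (7) then yield
$$\mathbb EF(x^+)\le F(x)-\frac\gamma4\|\nabla F(x)\|^2+\frac{2L\gamma^2\sigma^2}n+4L^2\gamma^3\hat\zeta^2.\tag{10}$$

### D.3 Tuning the learning rate

*General convex and non-convex cases.* Sum (9) and (10) over the rounds with a constant $\gamma$. The errors are, respectively,
$$O\left(\frac{D^2}{\gamma R}+\frac{\gamma\sigma^2}n+L\gamma^2\hat\zeta^2\right)\quad\text{and}\quad O\left(\frac A{\gamma R}+\frac{L\gamma\sigma^2}n+L^2\gamma^2\hat\zeta^2\right).$$
Both have the form $c_0/(\gamma R)+c_1\gamma+c_2\gamma^2$. The stated bounds follow by choosing
$$\gamma=\min\left\{\frac1{10L},\ \Big(\frac{c_0}{c_1R}\Big)^{1/2},\ \Big(\frac{c_0}{c_2R}\Big)^{1/3}\right\}.$$

*Strongly convex case.* We use two phases, as in Stich (2019). In the first $\lceil R/2\rceil$ rounds, take $\gamma=1/(10L)$. By (9), the expected squared distance $d_0$ to $x^*$ after this phase satisfies
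$$\mu d_0\le\mu D^2e^{-R/(40\kappa)}+\frac{\sigma^2}{Ln}+\frac{\hat\zeta^2}L.$$
In round $j=0,1,\dots$ of the second phase, take $\gamma=8/(\mu s_j)$ with $s_j=80\kappa+j$. Multiply (9) by $s_j^4$. Since $s^4(1-4/s)\le(s-1)^4$, the distances telescope.

We have $s_j\lesssim R$ and $\sum_js_j^3\gtrsim R^4$. The average $\bar x$ of the initial points of these rounds, with weights $s_j^3$, therefore satisfies
$$\mathbb EF(\bar x)-F^*\lesssim\Big(\frac\kappa R\Big)^4\mu d_0+\frac{\sigma^2}{\mu nR}+\frac{L\hat\zeta^2}{\mu^2R^2}.$$
Substituting the bound on $d_0$ and using $\kappa\le R$ completes the proof. ∎
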